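# Multi-Source Weighting by Smoothness and Its Logarithmic Locality Threshold

Claude

*Autonomous unpublished manuscript*

We consider the problem of weighting $k$ source classifiers when the target domain supplies a similarity graph but no labels. An established approach selects the weights whose vote varies least between neighboring target points. In this paper we ask how far from each point such a criterion has to look. We assume that no edge joins the two classes, each class has spectral gap at least $\lambda$, one known source is informative, and some weighted vote is correct everywhere with margin $1/k$. Statistics of single edges then determine the correct vote. Nevertheless, we prove that a method using polynomially many neighborhood averages, each to inverse-polynomial accuracy, needs neighborhoods of radius $\Omega(\log k/\sqrt{\lambda})$. Below this radius it cannot noticeably improve on the known source, even if that source is 99% accurate. A linear program with radius $O(\log k/\sqrt{\lambda})$ shows that the order is exact in both parameters. The lower bound does not depend on a special geometry: any sufficiently large connected graph whose neighborhoods contain $k^{o(1)}$ points can serve as the graph of each class.

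## 1. INTRODUCTION

A classifier of physiological signals is usually trained on a pool of subjects and then applied to a new subject, for whom labels are scarce. Chattopadhyay et al. [2012] studied this situation for muscle fatigue. They train one classifier per subject and combine the classifiers with weights computed from unlabeled target data. If $F$ is the matrix of source predictions on the target points and $L_u$ is the Laplacian of a similarity graph on those points, the weights solve

$$\min_{\beta\ge 0,\ \sum_j\beta_j=1}\ \beta'F'L_uF\beta. \tag{1}$$

The rationale is that the true labeling is smooth, so a smooth vote should be accurate. Their evidence for this step is experimental. Their generalization bound holds for fixed weights and does not analyze how the weights are chosen.

Program (1) sees the target only through $k^2$ averages over edges. This locality is useful, because such averages can be estimated from sampled neighborhoods however large the graph is. Many refinements keep it. One may change the loss, use powers of the Laplacian, add products of sources, or repeatedly retrain the vote on pseudo labels taken from neighbors.

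This raises a question about the whole family of methods. *If the smoothness assumption holds exactly and a perfect weighted vote exists, can local averages find that vote efficiently, and how local can they be?*

In this paper we determine the required radius up to a constant factor. We model the methods as statistical query algorithms [Kearns 1998] whose queries inspect an entire ball of radius $\ell$, and we prove three statements.

- Radius one suffices with exponentially many queries (Proposition 1).
- Radius $O(\log k/\sqrt\lambda)$ suffices with polynomially many queries (Theorem 1).
- At a sufficiently small multiple of that radius, polynomially many queries cannot even improve on a given source (Theorems 2 and 3).

The first two statements follow from standard ideas. The third is our main contribution. It shows that the small neighborhoods contain the necessary information, but that extracting it takes superpolynomially many averages or superpolynomial accuracy.

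## 2. PROPOSED FRAMEWORK

### 2.1. Problem Setting and Motivation

The target domain is a finite graph $G$ without isolated vertices, with unknown labels $y(v)\in\{-1,+1\}$. The sources give a row vector $F(v)=(f^1(v),\dots,f^k(v))\in\{-1,+1\}^k$ at each vertex. Averages and norms on a graph refer to the probability measure $\pi$ proportional to degree. The Laplacian is

$$(Lg)(v)=g(v)-\frac1{\deg v}\sum_{u\sim v}g(u).$$

It is self-adjoint on $L^2(\pi)$ and has the same spectrum as the normalized Laplacian in (1), contained in $[0,2]$. The *spectral gap* of a graph is the second smallest eigenvalue of $L$.

The goal is a rule $h:\{-1,+1\}^k\to\{-1,+1\}$ for combining the sources whose target error

$$\epsilon_T(h)=\pi\{v:h(F(v))\ne y(v)\}$$

is small. A *weighted vote* is a rule $\operatorname{sign}(F\beta)$ with $\beta$ in the probability simplex, where $\operatorname{sign}(0)=1$.

Table I. Main notation.

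| Notation | Explanation |
|---|---|
| $k$ | Number of sources |
| $\lambda$ | Lower bound on the spectral gap of each class |
| $\ell$ | Radius of a query, a positive integer |
| $B_v$ | Set of vertices within distance $\ell$ of $v$ |
| $b$ | Upper bound on the size of every $B_v$ |
| $M$ | Bound on the number of queries and on their inverse accuracy |
| $\eta$ | Error of the known source $f^1$ in the lower bounds |

DEFINITION 1. *For $0<\lambda\le1$, an instance is $\lambda$-ideal if the following hold.*

*(A1) No edge joins the two classes, and the graph on each class has spectral gap at least $\lambda$.*

*(A2) Some $\beta^*$ in the simplex satisfies $y(v)F(v)\beta^*\ge 1/k$ for all $v$.*

*(A3) $\operatorname{Cov}_\pi(f^1,y)\ge 1/k$.*

Condition (A3) tells the learner which class is which.

DEFINITION 2. *The view at $v$ is the subgraph induced on $B_v$, rooted at $v$, with each vertex $u$ labeled by $F(u)$, taken up to isomorphism. A query of radius $\ell$ is any function from views to $[-1,1]$. Its value is its average over $v\sim\pi$.*

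*An $(\ell,M)$-scheme is a randomized algorithm that adaptively makes at most $M$ queries of radius $\ell$ and outputs a rule $h$. An oracle answers each query, and it is admissible if every answer is within $1/M$ of the value. The scheme's own computation is unrestricted.*

Up to scaling, the entries of $F'L_uF$ are values of queries of radius two; the second step is needed only to read degrees. The definition also covers repeated retraining, since a query may evaluate the current rule at every vertex of a view.

PROPOSITION 1. *For $0<\varepsilon<1$ there is a $(1,M)$-scheme with $M=2^{O(k^2)}/(\lambda\varepsilon)$ that has error at most $\varepsilon$ on every $\lambda$-ideal instance.*

The proof is in Appendix A.

### 2.2. Weighting at Logarithmic Radius

Let $T_\ell$ be the Chebyshev polynomial of degree $\ell$, and put

$$p_\ell(t)=T_\ell\!\left(\frac{2+\lambda-2t}{2-\lambda}\right)\Big/\,T_\ell\!\left(\frac{2+\lambda}{2-\lambda}\right).$$

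The value of $p_\ell(L)f^1$ at $v$ is determined by the view at $v$.

---

**ALGORITHM 1: Filtered source weighting**

**Input** $\lambda$, accuracy $\varepsilon$, radius $\ell$

**Output** Source weights $\hat\beta$

1. Obtain an estimate $\hat\mu$ of $E_\pi f^1$ to within $1/(4k)$.
2. Define pseudo labels $\tilde y=\operatorname{sign}(p_\ell(L)f^1-\hat\mu)$.
3. Minimize $\Psi(\beta)=E_\pi(1-k\tilde yF\beta)_+$ over the simplex to within $\varepsilon/2$.

---

THEOREM 1. *Let $0<\varepsilon<1$ and $\ell=\lceil\lambda^{-1/2}\log_4(384k^3/\varepsilon)\rceil$. Algorithm 1 can be run as an $(\ell,O(k^4/\varepsilon^2))$-scheme. On every $\lambda$-ideal instance its vote has error at most $\varepsilon$.*

The proof is in Appendix A. The logarithm appears because the pseudo labels are made accurate enough for the hinge loss to tolerate their mistakes. We next show that no other loss or iteration avoids it.

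### 2.3. Theoretical Analysis

The lower bound is built in two stages. The first stage produces distributions for the source outputs at one vertex. The second stage arranges them on the graph.

#### 2.3.1. Distributions at a single vertex

Let $\Omega=(\{-1,+1\}^{2r})^3$. Densities and inner products on $\Omega$ and its powers refer to the uniform measure. A *secret* is a triple $S=(S_1,S_2,S_3)$ of $r$-element subsets of $\{1,\dots,2r\}$.

LEMMA 1. *Let $r$ be a positive multiple of $4$, and let $d$ be an integer with $\sqrt{2r}\le d\le r/8$. Put $K=(er/d)^{8d}$. There are numbers $0<\delta\le 9e^{-2d^2/r}$ and $0<\delta'\le\delta/2$, and for every secret $S$ a multilinear polynomial $z_S$ and probability densities $A_S,P_S,Q_S$ on $\Omega$, with the following properties.*

*(i) The degree of $z_S$ is at most $8d$, and the absolute values of its coefficients sum to at most $9K$.*

*(ii) We have $z_S=-1$ on the support of $A_S$, and $z_S\ge1$ on the supports of $P_S$ and $Q_S$.*

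*(iii) We have*

$$(1-\delta)P_S+\delta Q_S=1+g_{1,S},\qquad A_S=(1+\delta')P_S-\delta'Q_S+g_{2,S}, \tag{2}$$

*where, for $S$ uniformly random and every fixed $\phi:\Omega\to\mathbb R$,*

$$E_S|\langle g_{i,S},\phi\rangle|\le 15\cdot2^{-r/2}\,\|\phi\|_\infty\qquad(i=1,2). \tag{3}$$

The proof is in Appendix B.

Negative vertices will draw their data from $A_S$. Positive vertices will draw from $Q_S$ if they are *marked* and from $P_S$ otherwise. By (2), a positive vertex marked with probability $\delta$ looks uniform to a query that does not know $S$. A negative vertex looks like a positive vertex marked with the formal probability $-\delta'$. Thus the negative class has a deficit of marks, and this deficit could reveal the secret.

#### 2.3.2. Arranging the marks on a graph

We cancel the deficit with a surplus of marks in the positive class. The cancellation must hold for every joint pattern on every ball, although the balls overlap. It must also be confined to regions where $f^1$ is wrong, since otherwise $f^1$ would separate the surplus from the deficit. In the next lemma, $X$ is the set of marks and $Z$ is the set on which $f^1$ will be wrong.

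LEMMA 2. *Let $H$ be a finite graph in which every $B_v$ has at most $b$ vertices. Let $0<\eta\le1/2$, $0<\delta\le\eta/(8b^5)$ and $0<\delta'\le\delta/2$. There are random vertex sets $Z,X$ such that $\Pr[v\in Z]=2\eta$ for every $v$ and, for every $v$ and all $\zeta,U\subseteq B_v$,*

$$\Pr[Z\cap B_v=\zeta,\ U\subseteq X]=\Pr[Z\cap B_v=\zeta]\,\delta^{|U|}+\mathbf 1[\zeta=B_v]\left(\delta^{|U|}-(-\delta')^{|U|}\right). \tag{4}$$

*The sets are functions of independent random variables attached to the vertices. Their intersections with $B_v$ depend only on the variables within distance $6\ell$ of $v$.*

The proof is in Appendix C.

#### 2.3.3. Lower bounds on the target error

Our main result holds for every choice of the graph within a class.

THEOREM 2. *There are absolute constants $c_0,C_0>0$ with the following property. Let $H$ be a connected graph on $n$ vertices in which every ball of radius $\ell$ has at most $b$ vertices. Let $0<\eta\le1/2$, and suppose that*

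$$\Lambda:=\frac{\ln k}{\ln(b/\eta)}\ge C_0,\qquad k\le M\le k^{c_0\Lambda/\ln^2\Lambda},\qquad n\ge M^6. \tag{5}$$

*Let $G$ consist of two disjoint copies of $H$, labeled $-1$ and $+1$. For every $(\ell,M)$-scheme there are $k$ sources on $G$ and an admissible oracle such that (A2) holds,*

$$\epsilon_T(f^1)\le(1+1/b)\,\eta,$$

*and, with probability at least $1-4/\sqrt M$, the output of the scheme satisfies*

$$\epsilon_T(h)\ge(1-1/b)\,\eta.$$

The proof is in Appendix D.

If $\eta\le1/4$, then $\operatorname{Cov}_\pi(f^1,y)=1-2\epsilon_T(f^1)\ge1/4$. The instance is therefore $\lambda$-ideal whenever $H$ has spectral gap at least $\lambda$. Since $b$ is only an upper bound, it may be increased to bring the two errors together. For fixed $\eta$, the bound on $M$ is superpolynomial whenever $b=k^{o(1)}$.

Subdividing the edges of an expander gives the bound that matches Theorem 1.

THEOREM 3. *There is an absolute constant $\lambda_0>0$ such that, for every $a\ge1$ and $0<\eta\le1/4$, there are $c>0$ and $k_0$ with the following property. Let*

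$$k\ge k_0,\qquad 0<\lambda\le\lambda_0,\qquad \ell\le c\,\frac{\ln k}{\sqrt\lambda}.$$

*For every $(\ell,k^a)$-scheme there are a $\lambda$-ideal instance of maximum degree three and an admissible oracle such that $\epsilon_T(f^1)\le\eta+k^{-c}$, while $\epsilon_T(h)\ge\eta-k^{-c}$ with probability at least $1-4/\sqrt k$.*

The proof is in Appendix E.

## 3. RELATED WORK

Several theories derive accuracy from smoothness and expansion within classes. Balcan et al. [2004] analyze co-training under expansion, given base learners that work from positive examples alone. Wei et al. [2021], Cai et al. [2021] and Lang et al. [2024] show how a consistent student can improve on its teacher. In particular, Cai et al. obtain zero error from an informative teacher when the true labeling is perfectly consistent, taking the solution of their optimization problem as given. Proposition 1 is a simple statement of this kind. Our lower bounds show that the optimization can be a real obstruction, already for linear students.

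Efficient algorithms for linear separators are known under stronger assumptions on pairs of examples. Building on Blum and Mitchell [1998], Balcan and Blum [2010] treat pairs that are independent given the label. Blum and Mansour [2017] allow weak dependence, for homogeneous separators on centered data with a margin. Algorithm 1 follows the same plan of turning a weak predictor into usable labels, with the classical Chebyshev acceleration [Sachdeva and Vishnoi 2014]. Solving convex programs by statistical queries is also standard [Feldman et al. 2017].

The closest lower bounds concern halfspaces with Massart noise [Diakonikolas and Kane 2022; Nasser and Tiegel 2022]. From that work we borrow the use of a polynomial threshold that follows an oscillating pattern except in a rare tail, with its monomials serving as coordinates. Approximating parity in this way goes back to Aspnes et al. [1994]. The orthogonality argument for parities is due to Kearns [1998] and Blum et al. [1994].

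Our setting differs from those lower bounds in two ways. First, they rely on incorrect labels, whereas here every edge is correct and a vote fits the labels exactly. Second, their queries see one example, whereas ours see an entire neighborhood, and all the neighborhoods must fit together in one prescribed graph. The two simultaneous identities in (2) and the exact realization (4) address these points. Lemma 2 is related in spirit to the realizability of point processes at low density [Kuna et al. 2007].

Limits on local algorithms are also known for block models with side information [Kanade et al. 2016]. There the neighborhood of a vertex lacks information about its label. Here the averages of radius one already determine an accurate rule.

## 4. RESULTS AND ANALYSIS

### 4.1. Effect of the Radius

Table II summarizes the results for a fixed target accuracy and $\lambda\le\lambda_0$.

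Table II. Worst-case performance on $\lambda$-ideal instances.

| Radius | Queries and inverse accuracy | Attainable error |
|---|---|---|
| $1$ | $2^{O(k^2)}/\lambda$ | Any fixed $\varepsilon>0$ |
| $o(\log k/\sqrt\lambda)$ | Polynomial in $k$ | No better than $\epsilon_T(f^1)-o(1)$ |
| $O(\log k/\sqrt\lambda)$ | Polynomial in $k$ | Any fixed $\varepsilon>0$ |

For constant radius, degree and $\eta$, Theorem 2 rules out $M$ as large as $k^{\Omega(\log k/(\log\log k)^2)}$. At $\eta=1/2$ it shows that, without an informative source, such a scheme cannot do appreciably better than chance.

### 4.2. Replacing the Quadratic Objective

One might hope to repair (1) by choosing a better convex measure of smoothness. The following statement concerns the objective itself, regardless of how it is minimized.

COROLLARY 1. *Let $G,\ell,b,\eta,k,M$ be as in Theorem 2. Let $\Psi(\beta)=E_{v\sim\pi}\,\psi(\beta;\text{view at }v)$, where $\psi$ is convex and differentiable in $\beta$, with partial derivatives in $[-1,1]$ on the simplex. There are sources satisfying (A2) and $\epsilon_T(f^1)\le(1+1/b)\eta$, and weights $\beta_0$, such that*

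$$\Psi(\beta_0)\le\min_\beta\Psi(\beta)+2/M,$$

*while the vote of $\beta_0$ has error at least $(1-1/b)\eta$.*

The proof is in Appendix D.

### 4.3. Scope

The lower bounds are unconditional, but they are worst-case and asymptotic in $k$. They do not contradict the good results that Chattopadhyay et al. [2012] report with seven sources.

They also depend on the access model. An algorithm that holds the whole graph can find its two components and solve a linear program. Because our construction uses parities, we claim no hardness against algorithms that apply Gaussian elimination to individual sampled neighborhoods.

## 5. CONCLUSIONS

Under exact smoothness and expansion, edge statistics identify the correct vote. Finding it from polynomially many local averages takes radius $\Theta(\log k/\sqrt\lambda)$ in the worst case, and a starting source with small constant error does not reduce this order.

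Two questions remain open. In our construction, the sources needed for the perfect vote are individually poor, and we do not know whether the threshold persists when every source is accurate on both classes. We also do not know whether a cryptographic assumption yields the same threshold for all efficient algorithms that sample neighborhoods.

## APPENDIX

### A: Proofs of Proposition 1 and Theorem 1

Let $\Pi$ replace a function by its mean on each class. By (A1), $\Pi$ is the orthogonal projection onto the kernel of $L$, and the rest of the spectrum lies in $[\lambda,2]$.

PROOF OF PROPOSITION 1. There are $2^{O(k^2)}$ distinct threshold functions on $\{-1,+1\}^k$. For each weighted vote $h$, regarded as a function on the vertices, estimate $\langle h,Lh\rangle$ and $\operatorname{Cov}(f^1,h)$ to within $O(1/M)$. This takes a constant number of queries of radius one per vote. Output a vote whose estimates are compatible with energy $0$ and covariance at least $1/k$. The vote of $\beta^*$ qualifies.

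The output satisfies

$$\|h-\Pi h\|^2\le\langle h,Lh\rangle/\lambda=O(1/(\lambda M)).$$

Hence it differs from $\operatorname{sign}(\Pi h)\in\{1,-1,y,-y\}$ on a set of measure $O(1/(\lambda M))$. If $M$ is at least a large multiple of $k/(\lambda\varepsilon)$, this measure is at most $\varepsilon$ and $\operatorname{sign}(\Pi h)$ has positive covariance with $f^1$. Among the four candidates, only $y$ has positive covariance. □

PROOF OF THEOREM 1. Let $\pi_\pm$ be the masses of the classes, let $\mu_\pm$ be the class means of $f^1$, and let $\mu=E_\pi f^1$. Then

$$\operatorname{Cov}(f^1,y)=2\pi_+(\mu_+-\mu)=2\pi_-(\mu-\mu_-).$$

By (A3), $y(\Pi f^1-\hat\mu)\ge1/(4k)$ at every vertex.

For $x\ge1$ we have $T_\ell(x)\ge\frac12(x+\sqrt{x^2-1})^\ell$. At $x=(2+\lambda)/(2-\lambda)$ the base is at least $1+\sqrt\lambda\ge2^{\sqrt\lambda}$. Thus $p_\ell(0)=1$ and $|p_\ell|\le2\cdot2^{-\ell\sqrt\lambda}$ on $[\lambda,2]$. By Markov's inequality,

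$$\pi\{\tilde y\ne y\}\le16k^2\|p_\ell(L)f^1-\Pi f^1\|^2\le64k^2\,4^{-\ell\sqrt\lambda}\le\frac{\varepsilon}{6k}.$$

By (A2), $\Psi(\beta^*)\le(k+1)\pi\{\tilde y\ne y\}$. The error of the vote of $\hat\beta$ is therefore at most

$$\Psi(\hat\beta)+\pi\{\tilde y\ne y\}\le\frac\varepsilon2+(k+2)\frac{\varepsilon}{6k}\le\varepsilon.$$

A subgradient of $\Psi$ has coordinates $-kE_\pi[\tilde yf^j\mathbf 1[k\tilde yF\beta<1]]$, each of which is $k$ times a query value. After $N$ steps of projected subgradient descent with the oracle's answers, the averaged iterate is optimal to within $O(k^{3/2}/\sqrt N+k/M)$. Take $N=O(k^3/\varepsilon^2)$ and $M=O(k^4/\varepsilon^2)$. □

### B: Proof of Lemma 1

PROOF. For $x\in\Omega$ and $i=1,2,3$, put

$$u_i=\frac12\sum_{j\in S_i}x_{ij},\qquad \chi_i=\prod_{j\in S_i}x_{ij},\qquad t_i=\mathbf 1[|u_i|>d].$$

Since $4$ divides $r$, each $u_i$ is an integer and $\chi_i=(-1)^{u_i}$. Write $w=\sum_iu_i$, $t=\sum_it_i$ and $\chi=\chi_1\chi_2\chi_3=(-1)^w$. Call $x$ *negative* if $\chi=-1$ and $t=0$, and *positive* otherwise.

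*The polynomial.* Define

$$R(w)=\frac{1}{((2d)!)^2}\prod_{j\text{ odd},\,|j|<4d}(w-j),\qquad \omega(u)=\frac1{(2d+1)!}\prod_{|j|\le d}(u-j),$$

$$z_S=2R(w)^2+2\sum_{i=1}^3\omega(u_i)^2-1.$$

At a negative point, $w$ is odd, $|w|\le3d$ and all $|u_i|\le d$, so $z_S=-1$.

At a positive point, either some $|u_i|>d$ or $w$ is even. In the first case $\omega(u_i)$ is a nonzero integer. In the second case the product in $R(w)$ has $4d$ distinct nonzero integer factors, so $|R(w)|\ge1$. In both cases $z_S\ge1$.

The degree of $z_S$ is at most $8d$. The sum of absolute coefficients is submultiplicative and does not increase under the reduction $x_{ij}^2=1$. It is at most $2r$ for each factor $w-j$ and at most $r$ for each factor $u_i-j$. Using $m!\ge(m/e)^m$, it is at most $(er/d)^{4d}$ for $R(w)$ and for each $\omega(u_i)$. This proves (i).

*The densities.* Put

$$a=(1-\chi)\mathbf 1[t=0],\qquad q=\tfrac34(1-\chi)\mathbf 1[t>0],\qquad g=\tfrac12\chi\,(t-2)^2,\qquad p=a+\tfrac13q+g.$$

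Direct substitution gives

$$p=\begin{cases}1+\chi,&t=0,\\ (1+\chi)/4,&t\in\{1,3\},\\ (1-\chi)/4,&t=2.\end{cases}$$

So $a,p,q$ are nonnegative. The function $a$ is supported on negative points, and $p,q$ are supported on positive points. Moreover,

$$p+q=1+(g-\chi),\qquad a=p-\tfrac13q-g. \tag{6}$$

Expanding the square gives

$$g=\chi\Big(2-\tfrac32\sum_it_i+\sum_{i<j}t_it_j\Big).$$

No term contains all three $t_i$. Hence $g$ and $g-\chi$ are linear combinations of functions $\chi_i\gamma$, where $|\gamma|\le1$ and $\gamma$ depends on neither the $i$-th block of $x$ nor $S_i$. In each combination the absolute coefficients sum to less than $10$.

Each function $\chi_i\gamma$ has mean zero. With the other two subsets fixed, the parities $\chi_i$ for different $S_i$ are orthonormal, so Bessel's inequality gives

$$E_{S_i}\langle\chi_i,\gamma\phi\rangle^2\le\binom{2r}{r}^{-1}\|\phi\|_\infty^2\le2^{-r}\|\phi\|_\infty^2. \tag{7}$$

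Let $\delta=Eq$. It is positive, and by symmetry it does not depend on $S$. Hoeffding's inequality gives

$$\delta\le\tfrac32\Pr[t>0]\le9e^{-2d^2/r}<\tfrac14.$$

By (6), $Ep=1-\delta$ and $Ea=1-4\delta/3\ge2/3$. Set

$$P_S=\frac p{1-\delta},\qquad Q_S=\frac q\delta,\qquad A_S=\frac a{1-4\delta/3},\qquad \delta'=\frac{\delta}{3-4\delta}\le\frac\delta2.$$

Then (ii) holds, and (6) becomes (2) with $g_{1,S}=g-\chi$ and $g_{2,S}=-g/(1-4\delta/3)$. Finally, (7) and the Cauchy–Schwarz inequality give (3). □

### C: Proof of Lemma 2

PROOF. A ball of radius $j\ell$ has at most $b^j$ vertices. Let $\mathcal K$ be the family of nonempty vertex sets contained in some $B_v$. For $U,C\in\mathcal K$ define

$$m(U)=\delta^{|U|}-(-\delta')^{|U|},\qquad \nu(C)=\sum_{U\in\mathcal K,\ U\supseteq C}(-1)^{|U\setminus C|}m(U).$$

The family $\mathcal K$ is closed under taking nonempty subsets, so inclusion–exclusion gives

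$$\sum_{C\in\mathcal K,\ C\supseteq U}\nu(C)=m(U)\qquad(U\in\mathcal K). \tag{8}$$

We have $\frac12\delta^{|U|}\le m(U)\le\frac32\delta^{|U|}$. All members of $\mathcal K$ that contain $C$ lie in one ball of radius $2\ell$. Since $\delta b^2\le1/4$,

$$\nu(C)\ge\delta^{|C|}\Big(\tfrac12-\tfrac32\big((1+\delta)^{b^2}-1\big)\Big)\ge0.$$

*Construction of $Z$.* Declare each vertex a *seed* independently with probability $\kappa=\eta/(2b^4)$. Put into $Z$ every vertex within distance $3\ell$ of a seed. A given vertex enters $Z$ in this way with probability at most $b^3\kappa\le2\eta$. Add further vertices by independent coins, with biases chosen so that $\Pr[v\in Z]=2\eta$.

*Construction of $X$.* Independently of the above, let $X_0$ contain each vertex independently with probability $\delta$. Call a seed $o$ *free* if its ball of radius $4\ell$ contains no other seed and no point of $X_0$. The probability $\kappa_o$ that $o$ is a free seed satisfies

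$$\kappa_o\ge\kappa(1-b^4\kappa-b^4\delta)\ge\kappa/2.$$

For each $C\in\mathcal K$ fix a vertex $o(C)$ with $C\subseteq B_{o(C)}$. By (8),

$$\sum_{C:\,o(C)=o}\nu(C)\le\sum_{u\in B_o}m(\{u\})\le\tfrac32b\delta\le\kappa_o.$$

We may therefore let each free seed $o$, using fresh randomness, select at most one set $C$ with $o(C)=o$, choosing $C$ with probability $\nu(C)/\kappa_o$. Each $C\in\mathcal K$ is then selected with probability exactly $\nu(C)$. Let $X$ be the union of $X_0$ and the selected sets.

*Verification.* Identity (4) is immediate for $U=\emptyset$, so let $\emptyset\ne U\subseteq B_v$. Suppose a selected set $C$ meets $B_v$. Then $o(C)$ is within distance $2\ell$ of $v$, and so $B_v\subseteq Z$ and $B_v\cap X_0=\emptyset$. No other selected set meets $B_v$, because free seeds are more than $4\ell$ apart.

The event $U\subseteq X$ is therefore the disjoint union of the event $U\subseteq X_0$ and the events "$C$ is selected" for $C\supseteq U$. The first has probability $\delta^{|U|}$ and is independent of $Z$. The others force $Z\cap B_v=B_v$, and by (8) their probabilities sum to $m(U)$. This proves (4).

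The set $Z\cap B_v$ depends only on variables within distance $4\ell$ of $v$. The set $X\cap B_v$ depends only on variables within distance $2\ell+4\ell$ of $v$. □

### D: Proofs of Theorem 2 and Corollary 1

PROOF OF THEOREM 2. *Step 1: Parameters.* Since $H$ is connected and $n>1$, we have $b\ge2$. Put $\tau=\ln(b/\eta)\ge\ln4$. Let

$$d=\left\lfloor\frac{\ln k}{20\ln\Lambda}\right\rfloor,$$

and let $r$ be the largest multiple of $4$ not exceeding $d^2/(5\tau)$. As $\Lambda\to\infty$, we have $r/d\sim\Lambda/(100\ln\Lambda)$ uniformly in $\tau$. For $C_0$ large, it follows that

$$8d\le r,\qquad \frac{er}d\le\Lambda,\qquad r\ge\frac{\Lambda\ln k}{3000\ln^2\Lambda}.$$

Lemma 1 applies, with $K\le\Lambda^{8d}\le k^{0.4}$ and $\delta\le9(\eta/b)^{10}\le\eta/(8b^5)$. Hence Lemma 2 applies as well. Taking $C_0$ large and $c_0$ small, (5) also gives

$$9b^2K\le k,\qquad \frac{3b}\eta\le M^2,\qquad \xi:=30b\,2^{-r/2}+\sqrt{b^{13}/n}\le2M^{-5/2}. \tag{9}$$

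*Step 2: A random instance.* Color $H$ greedily with at most $b^2$ colors so that distinct vertices within distance $2\ell$ have different colors. Draw an independent uniform secret for each color, and let $\mathbf S$ denote all the secrets. Write $A_v,P_v,Q_v,z_v$ for the objects of Lemma 1 belonging to the color of $v$. Independently, draw $(Z,X)$ from Lemma 2.

Given these choices, assign data independently to the two copies of each vertex $v$.

- At the negative copy, set $f^1=-1$ and draw $x_v^-$ from $A_v$.
- At the positive copy, set $f^1=-1$ if $v\in Z$ and $f^1=+1$ otherwise. Draw $x_v^+$ from $Q_v$ if $v\in X$ and from $P_v$ otherwise.

There are at most $(6er/(8d))^{8d}\le K$ multilinear monomials $x^I$ of degree at most $8d$. For each color $j$, monomial $x^I$ and signs $\sigma,\sigma'$, create a source that outputs $\sigma x^I$ on vertices of color $j$ and $\sigma'$ elsewhere. Together with $f^1$ this gives at most $4b^2K+1\le k$ sources. Fill the remaining places with copies of $f^1$.

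To verify (A2), consider a term $\alpha x^I$ of the polynomial for color $j$. Give weight $|\alpha|/2$ to each of the two sources $(j,I,\operatorname{sign}\alpha,\pm1)$. Their outputs cancel outside color $j$. The resulting score at a copy of $v$ is $z_v(x_v^\pm)$, and the total weight is at most $9b^2K\le k$. After normalization, Lemma 1(ii) gives (A2) for every outcome.

*Step 3: Queries are close to reference values.* The source outputs at a vertex are a fixed function of its color, its value of $f^1$ and its point $x$. This function does not involve the secrets. The value of a fixed query can therefore be written as

$$\Phi=\frac12\sum_{v\in H}\pi_H(v)\Big[\phi_v(B_v,x^-_{B_v})+\phi_v(Z\cap B_v,x^+_{B_v})\Big].$$

Here the $\phi_v$ are fixed functions with values in $[-1,1]$, and their first argument is the set where $f^1=-1$. Define the *reference value* $\Phi_0$ as the expectation of this expression when all the points $x_u^\pm$ are instead uniform, mutually independent, and independent of $Z$. We claim that

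$$E|\Phi-\Phi_0|\le\xi. \tag{10}$$

Fix $v$, write $B=B_v$, and put

$$N_u=(1-\delta)P_u+\delta Q_u,\qquad A'_u=(1+\delta')P_u-\delta'Q_u.$$

Given $\mathbf S,Z,X$, the density of $x^+_B$ is

$$\sum_{U\subseteq X\cap B}\ \prod_{u\in U}(Q_u-P_u)(x_u)\prod_{u\in B\setminus U}P_u(x_u).$$

Averaging by means of (4), the joint density of $Z\cap B=\zeta$ and $x_B^+$, given $\mathbf S$, is

$$\Pr[Z\cap B=\zeta]\bigotimes_{u\in B}N_u+\mathbf 1[\zeta=B]\Big(\bigotimes_{u\in B}N_u-\bigotimes_{u\in B}A_u'\Big).$$

The negative copy contributes $\bigotimes A_u$ at $\zeta=B$. The conditional expectation of the bracket in $\Phi$ thus differs from its reference expectation by

$$\Big\langle\bigotimes N_u-1,\ \phi_v(B,\cdot)+E_Z\phi_v(Z\cap B,\cdot)\Big\rangle+\Big\langle\bigotimes A_u-\bigotimes A_u',\ \phi_v(B,\cdot)\Big\rangle. \tag{11}$$

Telescope each difference of products, one vertex at a time. This gives at most $2b$ terms. By (2), each term has a factor $g_1$ or $g_2$ at one vertex $u$. Integrating out the other vertices leaves a test function of $x_u$ bounded by $2$. For the second difference, this bound uses $\|A'_{u'}\|_1\le1+\delta$ and $(1+\delta)^b\le2$.

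The vertices of $B$ have distinct colors, so the test function is independent of the secret at $u$. By (3), the expected absolute value of (11) is at most $60b\,2^{-r/2}$. Hence

$$E\big|E[\Phi\mid\mathbf S]-\Phi_0\big|\le30b\,2^{-r/2}.$$

Given $\mathbf S$, the summands of $\Phi$ at vertices more than $12\ell$ apart are independent. Also $\pi_H(v)\le b/n$ for all $v$. Therefore

$$\operatorname{Var}(\Phi\mid\mathbf S)\le b^{12}\cdot b/n. \tag{12}$$

These two bounds give (10).

*Step 4: A fixed rule does not improve on $f^1$.* Fix a rule $h$. Let $I_v(x)$ indicate that $h$ outputs $+1$ at a vertex that has the color of $v$, has $f^1=-1$, and has point $x$. Put $\alpha_v=\langle P_v,I_v\rangle$.

Given $\mathbf S$, the probability of an error at the negative copy of $v$ is

$$\langle A_v,I_v\rangle\ge\alpha_v-\delta'-|\langle g_{2,v},I_v\rangle|.$$

By (4), $\Pr[v\in X]=2\delta+\delta'$. The probability of an error at the positive copy is thus at least

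$$\Pr[v\in Z\setminus X]\,(1-\alpha_v)\ge2\eta(1-\alpha_v)-2\delta-\delta'.$$

Since $2\eta\le1$, the two probabilities sum to at least $2\eta-3\delta-|\langle g_{2,v},I_v\rangle|$. The variance bound (12) applies equally to $\epsilon_T(h)$ and to $\epsilon_T(f^1)=\pi_H(Z)/2$. Using (3), we obtain

$$E\big(\eta-\tfrac32\delta-\epsilon_T(h)\big)_+\le\xi,\qquad E|\epsilon_T(f^1)-\eta|\le\xi. \tag{13}$$

*Step 5: The oracle.* Let the oracle return $\Phi_0$ whenever $|\Phi-\Phi_0|\le1/M$, and return $\Phi$ otherwise. This oracle is admissible.

Fix the scheme's coins and run it with reference answers throughout. This determines at most $M$ queries and a rule $h$, none of which depends on the instance. Call the outcome *bad* if any of the following occurs:

- one of these queries has $|\Phi-\Phi_0|>1/M$;
- $\epsilon_T(h)<(1-1/b)\eta$;
- $\epsilon_T(f^1)>(1+1/b)\eta$.

Since $\frac32\delta\le\eta/(2b)$, Markov's inequality with (9), (10) and (13) bounds the probability of a bad outcome by

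$$\xi\,(M^2+3b/\eta)\le4/\sqrt M<1.$$

Averaging over the coins, some instance has conditional probability at most $4/\sqrt M$ of a bad outcome. The third event depends only on the instance, so it does not occur for this instance. Whenever the outcome is not bad, the actual run coincides with the reference run and outputs $h$. □

PROOF OF COROLLARY 1. Let $\Psi_0(\beta)$ be the reference value of $\psi(\beta;\cdot)$, and let $\beta_0$ minimize $\Psi_0$ over the simplex. Apply Step 5 to the deterministic scheme that queries the $k$ partial derivatives of $\psi$ at $\beta_0$ and outputs the vote of $\beta_0$.

We obtain an instance with the two stated error bounds and with $\|\nabla\Psi(\beta_0)-\nabla\Psi_0(\beta_0)\|_\infty\le1/M$. For every $\beta$ in the simplex, convexity and the optimality of $\beta_0$ for $\Psi_0$ give

$$\Psi(\beta)-\Psi(\beta_0)\ge\nabla\Psi_0(\beta_0)'(\beta-\beta_0)-2/M\ge-2/M.\qquad\square$$

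### E: Proof of Theorem 3

PROOF. There are arbitrarily large 3-regular graphs $H$ whose spectral gap is at least an absolute constant $\gamma_0>0$ [Hoory et al. 2006]. For odd $m$, obtain $H_m$ from $H$ by replacing each edge with a path of $m$ edges.

*Spectral gap.* Let $g$ be a function on $H_m$. Let $\mathcal E_e$ be the sum of its squared increments along the path replacing $e$, and put $\mathcal E=\sum_e\mathcal E_e$. Let $\bar g$ be the mean of $g$ over the original vertices. The gap of $H$ and the Cauchy–Schwarz inequality give

$$3\sum_{v\in H}(g(v)-\bar g)^2\le m\mathcal E/\gamma_0.$$

Fix an endpoint $v_e$ of each edge $e$. Every vertex $w$ on the corresponding path satisfies

$$(g(w)-\bar g)^2\le2m\mathcal E_e+2(g(v_e)-\bar g)^2.$$

Summing over both endpoints of every edge of $H_m$ gives

$$\sum_{w\in H_m}\deg(w)\,(g(w)-\bar g)^2\le4m^2(1+1/\gamma_0)\,\mathcal E.$$

So $H_m$ has gap at least $\lambda_0/m^2$, where $\lambda_0=\gamma_0/(4+4\gamma_0)$. Take the largest odd $m\le\sqrt{\lambda_0/\lambda}$. Then the gap is at least $\lambda$, and $m\ge\frac13\sqrt{\lambda_0/\lambda}$.

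*Reduction.* Partition $H_m$ into cells according to the nearest original vertex. All cells have the same measure. Extend an instance on two copies of $H$ to two copies of $H_m$ by making $F$ and $y$ constant on cells. This preserves (A2), (A3) and the error of every rule.

Put $\ell_0=\lceil\ell/m\rceil$. A ball of radius $\ell$ centered in the cell of $v$ meets only cells of vertices within distance $\ell_0$ of $v$ in $H$. Averaging a query of radius $\ell$ over a cell therefore gives a query of radius $\ell_0$ on the original instance, with the same value. Thus an $(\ell,k^a)$-scheme for the extended instances is an $(\ell_0,k^a)$-scheme for the original ones.

*Parameters.* Choose $\Lambda_0\ge C_0$ such that $c_0\Lambda/\ln^2\Lambda\ge a$ for all $\Lambda\ge\Lambda_0$, and put $b=k^{1/(2\Lambda_0)}$. For large $k$ we have $\ln k/\ln(b/\eta)\ge\Lambda_0$. Moreover,

$$\ell_0\le1+\frac{3c\ln k}{\sqrt{\lambda_0}}.$$

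If $c\le1/(2\Lambda_0)$ is small enough and $k$ is large, every ball of radius $\ell_0$ in $H$ has at most $4^{\ell_0}\le b$ vertices. Apply Theorem 2 with $M=k^a$ and with $H$ on at least $M^6$ vertices. Since $\eta\le1/4$, the extended instance is $\lambda$-ideal. Since $\eta/b\le k^{-c}$, the stated error bounds follow. □
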